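# Optimal PAC Arm Ranking: Aggregate Regret for All Team Sizes at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $K$ of $n$ bandit arms with aggregate regret $\epsilon$ takes $\Theta(n/\epsilon^2)$ samples at constant confidence, for every $K\le n/2$. We ask whether one instance can be this hard for many values of $K$ at once, and show that it cannot. With $O(n/\epsilon^2)$ samples one can rank the arms so that the aggregate regrets $\mathcal L_K$ of the prefixes satisfy $\sum_K\mathcal L_K/K\le\epsilon$. More generally, we determine the sample complexity of ranking under every nonincreasing vector of position weights. For small $\epsilon$ and $\delta$ it is $\Theta\big(\frac n{\epsilon^2}(A^2+B^2\ln\frac1\delta)\big)$, where $A$ is the *weak* $\ell_1$ norm and $B$ is the $\ell_2$ norm of the median-centered weights. A single ranking, computed without knowing the weights, attains the bound for all weights simultaneously. We also determine the cost of uniform sampling, which can be larger by a factor of order $\ln^3 n$.

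## 1 Introduction

Consider $n\ge2$ arms, where arm $i$ gives i.i.d. rewards in $[0,1]$ with unknown mean $\theta_i$. In crowdsourcing, an arm is a worker and a sample is her score on a test question. Zhou, Chen and Li (2014) measured a team of $K$ workers by its *aggregate regret*, the amount by which its average mean falls short of the best possible. For $K\le n/2$, they showed that regret $\epsilon$ with probability $1-\delta$ costs $\Theta\big(\frac n{\epsilon^2}(1+\frac{\ln(1/\delta)}K)\big)$ samples.

At constant confidence this cost does not depend on $K$, although both their algorithm and their hard instances do. A requester often tests the workers first and learns the sizes of her jobs later. She then needs a ranking, from which each job takes a prefix. Can one ranking be optimal for every $K$? And can the worst cases for different $K$ occur together?

Formally, let $\theta_{(1)}\ge\dots\ge\theta_{(n)}$ be the sorted means, and let $\pi(j)$ be the arm in position $j$ of a ranking $\pi$. The first $K$ arms have aggregate regret $\mathcal L_K(\pi)=\frac1K\sum_{j\le K}(\theta_{(j)}-\theta_{\pi(j)})$. For a nonconstant *weight vector* $w_1\ge\dots\ge w_n$, define

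$$\mathcal R_w(\pi)=\sum_{j=1}^n w_j\big(\theta_{(j)}-\theta_{\pi(j)}\big)=\sum_{K=1}^{n-1}(w_K-w_{K+1})\,K\mathcal L_K(\pi).\tag{1}$$

These losses are exactly the nonzero nonnegative combinations of aggregate regrets. We call $\pi$ *$\epsilon$-optimal* if $\mathcal R_w(\pi)\le\epsilon$.

Adding a constant to $w$ does not change (1), so we center $w$ at its median:
$$u_j=w_j-\tfrac12\big(w_{\lceil n/2\rceil}+w_{\lfloor n/2\rfloor+1}\big).$$
For a vector $x$, let $x^*_j$ be its $j$-th largest absolute entry, and let $\|x\|_{1,\infty}=\max_j jx^*_j$ be its weak $\ell_1$ norm. Put

$$v=u^*,\qquad A=\|v\|_{1,\infty},\qquad B=\|v\|_2.$$

Our results are the following. All implied constants are absolute, and we have not optimized them.

1. **Sections 3 and 4.** We give an algorithm whose only inputs are $n$ and a budget $Q\ge104n$. With probability $1-\delta$, its output satisfies
$$\mathcal R_w(\pi)=O\Big(\sqrt{n/Q}\,\big(A+B\sqrt{\ln(1/\delta)}\big)\Big)\quad\text{for all }w\text{ simultaneously.}$$
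It can be run in $O(\log^*n)$ batches.

2. **Section 5.** This is optimal for each $w$, even among algorithms that know $w$. For $\delta\le0.01$ and $\epsilon\le B^2/(256v_1)$, the sample complexity is
$$\Theta\Big(\frac n{\epsilon^2}\Big(A^2+B^2\ln\frac1\delta\Big)\Big).\tag{2}$$

3. **Section 6.** The weak norm comes from adaptivity. Every non-adaptive algorithm pays at least $\|v\|_1$ in place of $A$. The best deterministic allocation pays $\sum_jv_j\sqrt{\ln(2n/j)}$.

The table evaluates (2). Its first two rows are the two regimes of Zhou et al. (2014).

| Weights | Sample complexity divided by $n/\epsilon^2$ |
|---|---|
| $1/K$ on the first $K\le n/2$ positions | $1+\frac1K\ln\frac1\delta$ |
| $1/K$ on the first $K>n/2$ positions | $\frac{n-K}{K^2}\big(n-K+\ln\frac1\delta\big)$ |
| $1/\log_2(j+1)$ for $j\le K<n/2$ (discounted cumulative gain) | $\frac{K}{\ln^2(K+1)}\big(K+\ln\frac1\delta\big)$ |
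| $1/\sqrt j$ | $n+\ln n\,\ln\frac1\delta$ |
| $1/j$ | $\ln\frac1\delta$ |

The last row is the most surprising. The weights $1/j$ have total mass about $\ln n$, yet ranking all the arms under them costs no more than finding one $\epsilon$-best arm.

For intuition, the hard instance for size $K$ hides $K$ slightly better arms among identical ones. A much smaller team is easy to fill with good arms, and a much larger team hardly notices a few missing ones. One could try to combine these instances into a staircase, with a step at every dyadic rank. This defeats non-adaptive sampling (Theorem 6.2). An adaptive algorithm, however, sees that the upper steps hold few arms and samples them heavily.

## 2 Related Works

For $K=1$, the optimal PAC bounds are due to Even-Dar et al. (2006) and Mannor and Tsitsiklis (2004). After Zhou et al. (2014), aggregate regret was studied with multiplicative error (Cao et al., 2015), under matroid constraints (Chen et al., 2016), and instance by instance (Chen et al., 2017). In these works the size of the solution is fixed in advance. Zhao et al. (2023) showed that Sequential Halving (Karnin et al., 2013) meets many accuracy targets without knowing them, but its output is a single arm.

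Among ranking problems, Katariya et al. (2018) sort arms into clusters of prescribed sizes, with a requirement on every arm. Lagrée et al. (2016) use position weights, but study cumulative regret under click feedback.

The loss (1) is linear in the means, so the Gaussian-width methods of Katz-Samuels et al. (2020) apply to it. Maiti et al. (2026) proved that Gaussian width characterizes fixed designs in linear bandits, and that adaptivity can beat it. For our problem, the width corresponds to the quantity $G$ of Section 6, which can exceed $A$ by a factor of order $\ln^{3/2}n$. Even the optimal top-$K$ bound, applied to every term of (1), gives only $\|v\|_1$, which can exceed $A$ by a factor of order $\ln n$. We know of no earlier tight bound for general position weights.

We borrow several techniques. Halving with a growing number of samples per arm comes from Even-Dar et al. (2006). Comparing the elimination threshold with a true quantile, and planting one extra good arm for a lower bound, both follow Zhou et al. (2014). Perturbing scores at random goes back at least to Hannan (1957). Schedules with $\log^*n$ batches appear in Agarwal et al. (2017) and Jin et al. (2019). Theorem 6.1(b) adapts the Gaussian-prior argument of Maiti et al. (2026) to Bernoulli arms. The main new ingredient is the weak $\ell_1$ estimate of Lemma 4.1.

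## 3 Algorithm

The algorithm sorts all the arms once, and then re-sorts shorter and shorter blocks at both ends of the list.

**Algorithm 1: Optimal Arm Ranking (OptRank)**

1. **Input:** $n$ and $Q\ge104n$.
2. Set $q=\lfloor Q/(104n)\rfloor$ and $n_r=\lfloor n/2^r\rfloor$.
3. In round $0$, let $\pi=\mathrm{DS}([n],q)$.
4. In each round $r=1,2,\dots$ with $n_r\ge2$, reorder the first $n_r$ arms of $\pi$ by $\mathrm{DS}(\cdot,q(r+1)^3)$. Do the same, separately, for the last $n_r$ arms.
5. **Output:** $\pi$.

**Algorithm 2: Dithered Sort, $\mathrm{DS}(S,q)$**

1. Take $q$ fresh samples of each $i\in S$, with average $\hat\theta_i$.
2. Draw independent $U_i$ uniformly from $[-2/\sqrt q,\,2/\sqrt q]$.
3. **Output:** $S$ in decreasing order of the *score* $\hat\theta_i+U_i$.

The total number of samples is at most $2nq\sum_{r\ge0}(r+1)^32^{-r}=104nq\le Q$. No arm is sampled more than $q\log_2^4n$ times.

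**Remark 3.1.** The dither $U_i$ cannot be omitted. Let $p=1/(10q)$. Suppose $\lfloor\sqrt n\rfloor$ arms always pay $1/2$, and the others pay $0$ with probability $p$ and $1/2+p/4$ otherwise. An arm of the second kind has mean at most $1/2-p/4$, but its empirical mean exceeds $1/2$ with probability at least $0.9$. For large $n$, an undithered round $0$ therefore excludes all the best arms from the upper half with high probability. For $w_j=1/j$ the regret is $\Omega((\ln n)/q)$, which is unbounded for fixed $q$.

**Remark 3.2.** At the price of a constant factor in the budget, $O(\log^*n)$ batches suffice. Let $r_0=0$ and $r_{t+1}=r_t+\lceil2^{r_t/8}\rceil$. At the start of round $r_t$, at most $2n2^{-r_t}$ arms can still be sampled. Draw $qr_{t+1}^4=O(q2^{r_t/2})$ samples from each of them, which covers all rounds before $r_{t+1}$. The total is $O(nq)$, and $r_t$ exceeds $\log_2n$ after $O(\log^*n)$ steps.

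## 4 Bounding the Regret and the Sample Complexity

We first split the centered weights into two parts:
$$u^+_j=\max(u_j,0),\qquad u^-_j=\max(-u_{n+1-j},0).$$
Both are nonincreasing and vanish for $j>n/2$. Merging their nonzero entries gives those of $v$. Since $\|x\|_{1,\infty}=\sup_{t>0}t\,\#\{j:|x_j|\ge t\}$, we have

$$\|u^\pm\|_{1,\infty}\le A\le\|u^+\|_{1,\infty}+\|u^-\|_{1,\infty},\qquad\|u^\pm\|_2\le B\le2A.\tag{3}$$

By *reflection* we mean replacing each reward $X$ by $1-X$, reversing the ranking, and replacing $w_j$ by $-w_{n+1-j}$. Reflection preserves the regret and exchanges $u^+$ and $u^-$.

The key lemma concerns one call to DS. It does not charge for the order within the upper half, which later rounds will revise.

**Lemma 4.1.** *Name the arms of $S$ so that $\theta_1\ge\dots\ge\theta_m$, where $m\ge2$. Obtain $\rho$ from the output of $\mathrm{DS}(S,q)$ by putting its first $\lfloor m/2\rfloor$ arms in increasing order of index. For $\delta\in(0,1)$, let $\sigma=1/(2\sqrt q)$ and $d=\lceil128(6+\ln(1/\delta))\rceil$. With probability at least $1-\delta$, all $x_1\ge\dots\ge x_m\ge0$ satisfy*
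$$\sum_{j=1}^m x_j(\theta_j-\theta_{\rho(j)})\le880\,\sigma\|x\|_{1,\infty}+34\,\sigma\sqrt d\,\|x\|_2.$$

The idea is to integrate over a level $t$ for the means, instead of summing over $K$. Suppose that $N$ arms have mean above $t$ and $N'$ of them reach the upper half. Under the weights $1/j$, level $t$ contributes at most $\sum_{N'<j\le N}1/j$. The dither ensures $N'\ge N/8$, so this sum is at most a constant times the *fraction* of arms lost. That fraction decays quadratically in the distance from $t$ to the cutoff. The integral is therefore $O(\sigma)$, however many scales $N$ passes through. Appendix A gives the proof.

Summing over the rounds gives the main theorem, which is proved in Appendix B.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every instance and every $\delta\in(0,1)$, with probability at least $1-\delta$ the output of OptRank satisfies*
$$\mathcal R_w(\pi)\le C\sqrt{\frac nQ}\Big(A+B\sqrt{\ln(1/\delta)}\Big)\quad\text{for every weight vector }w.$$
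*In particular, for $\epsilon\le A$, an $\epsilon$-optimal ranking is found with $O\big(\frac n{\epsilon^2}(A^2+B^2\ln\frac1\delta)\big)$ samples.*

This answers both questions of the introduction.

**Corollary 4.3.** *With probability at least $1-\delta$, the output of OptRank satisfies*
$$\mathcal L_K(\pi)=O\bigg(\sqrt{\frac nQ\Big(1+\frac{\ln(1/\delta)}K\Big)}\bigg)\ \text{ for all }K\le\frac n2,\qquad\sum_{K=1}^{n-1}\frac{\mathcal L_K(\pi)}K=O\bigg(\sqrt{\frac{n\ln(e/\delta)}Q}\bigg).$$

*Proof.* For the first bound, put weight $1/K$ on the first $K$ positions, so that $A=1$ and $B^2\le1/K$. For the second, take $w_j=\sum_{j\le K<n}K^{-2}\le2/j$. Then $u^+_j\le2/j$ and $u^-_j\le4/n$, so (3) gives $A\le4$ and $B\le8$. ∎

Suppose the team size is drawn with probability proportional to $1/K$ after the instance is fixed. At constant confidence, the average regret is then $O(\sqrt{n/Q}/\ln n)$. This is smaller, by a factor $\ln n$, than the minimax regret for any one $K\le n/2$.

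## 5 A Matching Lower Bound

Fix $w$. Call a possibly randomized algorithm *$(\epsilon,\delta,Q)$-correct* if, on every Bernoulli instance, it takes at most $Q$ samples in expectation and returns an $\epsilon$-optimal ranking with probability at least $1-\delta$. Let $N_i$ be the number of samples of arm $i$, and let $\mathrm{kl}$ denote binary relative entropy. We use the following standard inequality.

**Lemma 5.1.** *Let $(\theta,\theta',\mathcal E)$ be drawn from a finite set of triples, each consisting of two Bernoulli instances in $[1/4,3/4]^n$ and an event determined by the output. Let $p$ and $p'$ be the averages of $\Pr_\theta[\mathcal E]$ and $\Pr_{\theta'}[\mathcal E]$. Then $\mathrm{kl}(p,p')$ is at most the average of $6\sum_i\mathbf E_\theta[N_i](\theta_i-\theta_i')^2$.*

For one triple, this is Lemma 1 of Kaufmann et al. (2016) combined with $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. The averaged form follows from the joint convexity of $\mathrm{kl}$.

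We treat the two terms of (2) separately. The proofs are in Appendix C.

### 5.1 First Lower Bound: $Q=\Omega(nA^2/\epsilon^2)$

**Theorem 5.2.** *If $\delta\le0.01$ and $\epsilon\le A/128$, every $(\epsilon,\delta,Q)$-correct algorithm has $Q=\Omega(nA^2/\epsilon^2)$.*

If $K$ maximizes $ju^+_j$, then the weights after position $2K$ are at most half the weight at $K$. A good ranking must therefore place most of $K$ planted arms near the top. This lets it detect whether one additional arm has been planted.

### 5.2 Second Lower Bound: $Q=\Omega(nB^2\ln(1/\delta)/\epsilon^2)$

**Theorem 5.3.** *If $\delta\le0.01$ and $\epsilon\le B^2/(32v_1)$, every $(\epsilon,\delta,Q)$-correct algorithm has $Q\ge nB^2\ln(1/\delta)/(288\epsilon^2)$.*

Here the hard instance is a scaled and randomly permuted copy of $w$ itself.

Finally, $B^2\le\int_0^\infty\min(v_1,A/s)^2ds=2Av_1$. Hence $\epsilon\le B^2/(256v_1)$ meets the conditions of Theorems 4.2, 5.2 and 5.3, which proves (2). For top-$K$ selection with $K<n/2$, this condition reads $\epsilon\le1/256$.

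## 6 Non-Adaptive Sampling

An algorithm is *non-adaptive* if it chooses $N_1,\dots,N_n$ before seeing any reward. Define
$$G=\sum_{j=1}^n v_j\sqrt{\ln(2n/j)}.$$

**Theorem 6.1.** *(a) Sampling every arm $q$ times and sorting by empirical mean gives $\mathcal R_w\le2\big(G+B\sqrt{2\ln(1/\delta)}\big)/\sqrt q$ with probability at least $1-\delta$.*

*(b) There is an absolute $c>0$ such that, if $\delta\le c$ and $\epsilon\le cG/\sqrt{\ln(2n)}$, every $(\epsilon,\delta,Q)$-correct algorithm with deterministic $N_1,\dots,N_n$ has $Q=\Omega(nG^2/\epsilon^2)$.*

Together with Theorem 5.3, this shows that for small $\epsilon$ and $\delta$ the complexity of deterministic allocations is (2) with $G$ in place of $A$. Randomizing the allocation does not recover the weak norm.

**Theorem 6.2.** *If $\delta\le0.01$ and $\epsilon\le\|v\|_1/(1280\ln n)$, every non-adaptive $(\epsilon,\delta,Q)$-correct algorithm has $Q=\Omega(n\|v\|_1^2/\epsilon^2)$.*

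Both theorems are proved in Appendix D. For $w_j=1/j$ we have $A\asymp B\asymp1$, $\|v\|_1\asymp\ln n$ and $G\asymp\ln^{3/2}n$. For a small constant $\delta$, and $\epsilon$ below an absolute constant, the costs are as follows.

| Allocation | Samples |
|---|---|
| Adaptive | $\Theta(n/\epsilon^2)$ |
| Non-adaptive, randomized | $\Omega(n\ln^2n/\epsilon^2)$ |
| Non-adaptive, deterministic | $\Theta(n\ln^3n/\epsilon^2)$ |

Since $v_j\le A/j$, we always have $G=O(A\ln^{3/2}n)$. So $\ln^3n$ is the largest possible gap.

## 7 Conclusions and Future Work

One ranking is minimax optimal for every nonnegative combination of aggregate regrets. At constant confidence, the cost of a combination is set by its hardest single scale, $\max_jjv_j$, and the other scales add only a constant factor.

Three questions remain open. Our bounds for randomized non-adaptive allocations differ by up to a factor $\ln n$. We do not know the optimal cost with a fixed number of batches. It would also be useful to have an instance-dependent form of Theorem 4.2, in the spirit of Chen et al. (2017), that still does not need to know the weights.

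## A Proof of the Guarantee for DS (Lemma 4.1)

Let $\xi_i=\hat\theta_i-\theta_i$ and $\eta_i=\xi_i+U_i$. The score of arm $i$ is $\theta_i+\eta_i$, and $U_i$ is uniform on $[-4\sigma,4\sigma]$. Call arm $i$ *lucky* if $\eta_i>2\sigma$. Define two events, neither of which depends on $x$:

- $\mathcal E_1$: for every integer $N\ge d$, $\ \sum_{i\le\min(N,m)}\eta_i^2\le36\sigma^2N$.
- $\mathcal E_2$: for every $d\le N\le m$, the number of lucky arms in $[N]$ lies in $[N/8,\,3N/8]$.

**Lemma A.1.** $\Pr[\mathcal E_1\cap\mathcal E_2]\ge1-\delta$.

*Proof.* Hoeffding's lemma gives $\mathbf Ee^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$. With an independent standard normal $Z$,

$$\mathbf Ee^{\xi_i^2/(4\sigma^2)}=\mathbf Ee^{Z\xi_i/(\sigma\sqrt2)}\le\mathbf Ee^{Z^2/4}=\sqrt2.\tag{4}$$

By Markov's inequality, $\sum_{i\le\min(N,m)}\xi_i^2>4\sigma^2N$ has probability at most $(\sqrt2/e)^N\le e^{-N/2}$. Since $|U_i|\le4\sigma$, the triangle inequality and a union bound show that $\mathcal E_1$ fails with probability at most $3e^{-d/2}$.

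Given $\xi_i$, arm $i$ is lucky with probability $\frac14+\frac{\xi_i}{8\sigma}$, clipped to $[0,1]$. The positive and negative parts of $\xi_i$ each have mean $\mathbf E|\xi_i|/2\le\sigma/2$. The arms are therefore lucky independently, with probabilities in $[3/16,5/16]$. By Hoeffding's inequality, $\mathcal E_2$ fails with probability at most $2\sum_{N\ge d}e^{-N/128}\le258e^{-d/128}$.

The total failure probability is at most $261e^{-6}\delta<\delta$. ∎

*Proof of Lemma 4.1.* Assume $\mathcal E_1$ and $\mathcal E_2$, and write $D(x)=\sum_jx_j(\theta_j-\theta_{\rho(j)})$. The output of DS maximizes the $x$-weighted sum of scores. Passing from that output to $\rho$ cannot decrease the weighted sum of means. Hence every nonnegative nonincreasing $x$ satisfies

$$D(x)\le2\|x\|_2\|\eta\|_2.\tag{5}$$

If $m\le8d$, then $\mathcal E_1$ gives $\|\eta\|_2\le6\sigma\sqrt{8d}\le17\sigma\sqrt d$, and we are done. So let $m>8d$, and set
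$$k=\lceil m/8\rceil>d,\qquad\ell=\lceil k/8\rceil\ge m/64,\qquad b=\theta_k,\qquad a=\|x\|_{1,\infty}.$$
Let $V$ be the set of the $\lfloor m/2\rfloor$ arms with the highest scores.

An arm with score above $b+2\sigma$ is lucky or has index below $k$. By $\mathcal E_2$ there are fewer than $3m/8+m/8=m/2$ such arms. Therefore

$$i\notin V\ \Longrightarrow\ \theta_i+\eta_i\le b+2\sigma.\tag{6}$$

In particular, every lucky arm of $[k]$ lies in $V$, and so

$$|V\cap[N]|\ge N/8\qquad\text{for }d\le N\le k.\tag{7}$$

Taking $N=k$ shows that $j\le\rho(j)\le k$ for all $j\le\ell$. For these $j$ we have $\theta_{\rho(j)}\ge b$ and $g_j:=\theta_j-\theta_{\rho(j)}\ge0$.

*Step 1: positions after $\ell$.* Write $x_j=\min(x_j,x_\ell)+(x_j-x_\ell)_+$. By (5) and $\mathcal E_1$, the first part contributes at most $2x_\ell\sqrt m\cdot6\sigma\sqrt m\le12\sigma ma/\ell\le768\sigma a$. The second part vanishes for $j\ge\ell$. Thus

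$$D(x)\le768\sigma a+\sum_{j\le\ell}x_jg_j.\tag{8}$$

*Step 2: the first $d$ positions.* Let $p=\min(d,\ell)$ and $z_i=\theta_i-b$. For $j\le p$ we have $0\le z_{\rho(j)}\le z_j$, so $g_j^2\le z_j^2-z_{\rho(j)}^2$. Every arm of $V\cap[p]$ is among $\rho(1),\dots,\rho(p)$. Using (6) and then $\mathcal E_1$,
$$\sum_{j\le p}g_j^2\le\sum_{i\in[p]\setminus V}z_i^2\le\sum_{i\le d}(2\sigma+|\eta_i|)^2\le64\sigma^2d.$$
By Cauchy–Schwarz, $\sum_{j\le p}x_jg_j\le8\sigma\sqrt d\,\|x\|_2$.

*Step 3: positions between $d$ and $\ell$.* Since $x_j\le a/j$,
$$\sum_{d<j\le\ell}x_jg_j\le a\int_b^\infty f(t)\,dt,\qquad f(t)=\sum_{d<j\le\ell}\frac{\mathbf 1\{\theta_{\rho(j)}\le t<\theta_j\}}j.$$
Fix $t\ge b$. Let $N=\#\{i:\theta_i>t\}<k$ and $N'=|V\cap[N]|$. The indicator equals $1$ exactly when $N'<j\le N$. If $N\le d$, then $f(t)=0$. Otherwise (7) gives
$$f(t)\le\frac{N-N'}{N'}\le8\,\frac{N-N'}N\le8.$$
If moreover $t=b+2\sigma+s$ with $s>0$, then (6) shows that every arm of $[N]\setminus V$ has $\eta_i<-s$. By $\mathcal E_1$, $(N-N')s^2\le36\sigma^2N$. Therefore
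$$\int_b^\infty f(t)\,dt\le8\Big(2\sigma+\int_0^\infty\min\{1,36\sigma^2/s^2\}\,ds\Big)=112\sigma.$$

Substituting Steps 2 and 3 into (8) gives $D(x)\le880\sigma a+8\sigma\sqrt d\,\|x\|_2$. ∎

## B Proof of the Main Theorem (Theorem 4.2)

Take the ranking after round $r$. Sort its first $n_{r+1}$ arms by their true means, do the same for its last $n_{r+1}$ arms, and call the result $\bar\pi_r$. In the final round $n_{r+1}=1$, so the last $\bar\pi_r$ is the output $\pi$. Hence $\mathcal R_w(\pi)=\sum_r\Delta_r$, where
$$\Delta_0=\mathcal R_w(\bar\pi_0),\qquad\Delta_r=\mathcal R_w(\bar\pi_r)-\mathcal R_w(\bar\pi_{r-1})\quad(r\ge1).$$

Each $\Delta_r$ is a sum of two expressions of the form bounded in Lemma 4.1. For $r=0$,
$$\Delta_0=\sum_ju_j^+\big(\theta_{(j)}-\theta_{\bar\pi_0(j)}\big)+\sum_ju^-_j\big(\theta_{\bar\pi_0(n+1-j)}-\theta_{(n+1-j)}\big).$$
Only $j\le\lfloor n/2\rfloor$ contributes. The first sum is the expression of the lemma with $x=u^+$. The second is the same expression for the reflected arms with $x=u^-$. The lemma applies to them because the dither is symmetric.

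For $r\ge1$, the rankings $\bar\pi_{r-1}$ and $\bar\pi_r$ agree outside the two end blocks of length $n_r$, and have the same arms in each block. In $\bar\pi_{r-1}$ both blocks are correctly sorted. Since $n_{r+1}=\lfloor n_r/2\rfloor$, the first block contributes the expression of the lemma with $x=(u^+_j)_{j\le n_r}$. The last block contributes its reflection with $x=(u^-_j)_{j\le n_r}$.

Apply the lemma to both expressions, conditionally on the earlier rounds, with $\delta_r=\delta/(4(r+1)^2)$. The total failure probability is at most $2\sum_r\delta_r<\delta$. Outside the failure events, (3) gives, for all $w$,
$$\mathcal R_w(\pi)\le\sum_{r\ge0}\frac{O(1)}{\sqrt q\,(r+1)^{3/2}}\Big(A+B\sqrt{\ln(r+2)}+B\sqrt{\ln(1/\delta)}\Big).$$
The series converges. Since $B\le2A$ and $q\ge Q/(208n)$, the theorem follows. ∎

## C Lower Bounds

### C.1 Proof of the First Lower Bound (Theorem 5.2)

By (3) and reflection, we may assume $a:=\|u^+\|_{1,\infty}\ge A/2$. Choose $K\le n/2$ with $Ku_K=a$, and let $M=\min(2K,\lfloor n/2\rfloor)$. Then $u_{M+1}\le u_K/2$, because either $u_{M+1}\le a/(2K+1)$ or $u_{M+1}\le0$. Let $T$ be the set of the first $M$ arms of the output, and put $h=16\epsilon/a\le1/4$.

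For a set $H$ of at most $K$ arms, let $\theta^H$ have means $1/2+h$ on $H$ and $1/2$ elsewhere. If the arms of $H$ are placed at positions $p_1<p_2<\cdots$, then
$$\mathcal R_w=h\sum_{j\le|H|}(u_j-u_{p_j})\ge\frac{hu_K}2|H\setminus T|=\frac{8\epsilon}K|H\setminus T|.$$
So under $\theta^H$, we have $|H\setminus T|\le K/8$ with probability at least $0.99$.

Draw $H$ uniformly among the sets of size $K-1$, and draw $i$ uniformly outside $H$. Apply Lemma 5.1 to $(\theta^H,\theta^{H\cup\{i\}},\{i\in T\})$.

Given $H\cup\{i\}$, the arm $i$ is uniform in that set. Hence $p'\ge0.99\cdot7/8>0.865$.

Given $H$, the arm $i$ is uniform among $n-K+1$ arms. Hence
$$p\le0.01+\frac{M-(K-1)+K/8}{n-K+1}\le0.01+\frac12+\frac18=0.635.$$
For the same reason, the average of $\mathbf E_{\theta^H}[N_i]$ is at most $Q/(n-K+1)\le2Q/n$.

Pinsker's inequality now gives $2(0.23)^2\le12h^2Q/n$. Therefore $Q\ge n/(120h^2)=\Omega(nA^2/\epsilon^2)$. ∎

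### C.2 Proof of the Second Lower Bound (Theorem 5.3)

Let $z_j=w_j-\frac1n\sum_iw_i$. A median is within one standard deviation of the mean, so $B^2\le2\|z\|_2^2$. Also $\|z\|_\infty\le2v_1$. Put $\lambda=2\epsilon/\|z\|_2^2$, so that $\lambda\|z\|_\infty\le8\epsilon v_1/B^2\le1/4$.

For a ranking $\tau$, let $\theta^\tau$ give arm $\tau(j)$ the mean $1/2+\lambda z_j$. The regret of a fixed ranking $\pi$ on this instance is
$$\lambda\Big(\|z\|_2^2-\sum_jz_jz_{\tau^{-1}(\pi(j))}\Big)\in[0,4\epsilon].$$
Its average over a uniform $\tau$ is $2\epsilon$. It therefore exceeds $\epsilon$ for at least a third of all $\tau$.

Let $\mathcal E_\tau$ be the event that the output is not $\epsilon$-optimal for $\theta^\tau$, and let $\theta^0$ have all means $1/2$. Apply Lemma 5.1 to $(\theta^0,\theta^\tau,\mathcal E_\tau)$ with $\tau$ uniform. Under $\theta^0$ the output is independent of $\tau$, so $p\ge1/3$. Correctness gives $p'\le\delta$. Since $\delta\le0.01$,
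$$\frac16\ln\frac1\delta\le\frac13\ln\frac1\delta-\ln2\le\mathrm{kl}(p,p')\le\frac{6\lambda^2\|z\|_2^2\,Q}n\le\frac{48\epsilon^2Q}{nB^2}.$$
Rearranging proves the theorem. ∎

## D Non-Adaptive Sampling

### D.1 Proof of Theorem 6.1

Let $\Psi(x)=\sum_jv_jx_j^*$. This is the maximum of $\langle y,x\rangle$ over signed permutations $y$ of $v$, so it is convex and $B$-Lipschitz.

Suppose $\mathbf Ee^{X_i^2/(4s^2)}\le2$ for all $i$. This holds, for example, for centered Gaussians of variance at most $s^2$. Since $je^{(X_j^*)^2/(4s^2)}\le\sum_ie^{X_i^2/(4s^2)}$, Jensen's inequality gives $\mathbf E(X^*_j)^2\le4s^2\ln(2n/j)$. By Minkowski's inequality,

$$\big(\mathbf E\,\Psi(X)^2\big)^{1/2}\le2sG.\tag{9}$$

**Part (a).** Let $\xi=\hat\theta-\theta$. Sorting by $\hat\theta$ gives $\mathcal R_w\le2\Psi(\xi)$. By (4) and (9), $\mathbf E\Psi(\xi)\le G/\sqrt q$.

A convex $L$-Lipschitz function of independent $[0,1]$ variables exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 6.10). As a function of the $nq$ rewards, $\Psi(\xi)$ is convex with $L=B/\sqrt q$. This proves (a).

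**Part (b).** Let $\bar q=2Q/n$ and $I=\{i:N_i\le\bar q\}$, so that $|I|\ge n/2$. Fix $0<h\le1/\sqrt{\ln(2n)}$. Draw independent $\mu_i\sim\mathcal N(0,h^2)$ for $i\in I$, and set $\mu_i=0$ otherwise. Let $\theta_i=\Phi(\mu_i)$, where $\Phi$ is the standard normal distribution function, and let $x_i=\theta_i-1/2$. Then
$$\tfrac13\min(|\mu_i|,1)\le|x_i|\le\tfrac12|\mu_i|.$$

*The value of the output.* Generate each reward as $\mathbf 1\{\mu_i+Z>0\}$ with a fresh standard normal $Z$, and reveal $\mu_i+Z$ to the algorithm. The posterior of $\mu_i$ is $\mathcal N(m_i,s_i^2)$, where $m_i$ is a centered Gaussian of variance at most $\bar qh^4$. The posterior mean of $x_i$ is $\Phi\big(m_i/\sqrt{1+s_i^2}\big)-1/2$, which has absolute value at most $|m_i|/2$. By (9),

$$\mathbf E\sum_ju_jx_{\pi(j)}\le\tfrac12\mathbf E\Psi(m)\le h^2\sqrt{\bar q}\,G.\tag{10}$$

*The optimal value.* Fix $K\le n/2$. Form $K$ disjoint groups, each with $g=\lfloor n/(2K)\rfloor$ arms of $I$ and one further arm. Within a group, symmetry gives
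$$\mathbf E\max_ix_i=\tfrac12\mathbf E\big(\max_ix_i-\min_ix_i\big)\ge\tfrac12\mathbf E\max_i|x_i|.$$
The inequality holds because, given the absolute values, $|x_i-x_{i'}|$ has mean $\max(|x_i|,|x_{i'}|)$ for $i\ne i'$.

The largest absolute value of $g$ independent standard normals is $\Omega(\sqrt{\ln(2g)})$ with probability at least $1/2$. Moreover, $\ln(2g)\ge\frac13\ln(2n/K)$ and $\sum_{j\le K}\sqrt{\ln(2n/j)}\le K\sqrt{2\ln(2n/K)}$. Summing the group maxima, we obtain an absolute $c_0>0$ with
$$\mathbf E\sum_{j\le K}x_{(j)}\ge c_0h\sum_{j\le K}\sqrt{\ln(2n/j)}.$$
The same holds for $-x$. Summation by parts gives

$$\mathbf E\sum_ju_jx_{(j)}\ge c_0h\sum_j(u^+_j+u^-_j)\sqrt{\ln(2n/j)}\ge c_0hG.\tag{11}$$

The last step holds because merging $u^+$ and $u^-$ into $v$ moves no entry to an earlier position.

*Conclusion.* Take $h=4\epsilon/(c_0G)$, which is allowed when $c\le c_0/4$. Suppose $h\sqrt{\bar q}\le c_0/2$. Then (10) and (11) give $\mathbf E\mathcal R_w\ge c_0hG/2=2\epsilon$. Also $0\le\mathcal R_w\le2\Psi(x)\le\Psi(\mu)$, so (9) gives $\mathbf E\mathcal R_w^2\le4h^2G^2$.

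By the Paley–Zygmund inequality, $\Pr[\mathcal R_w>\epsilon]\ge c_0^2/64$. This contradicts correctness when $c<c_0^2/64$. Hence $\bar q>c_0^2/(4h^2)$, that is, $Q=\Omega(nG^2/\epsilon^2)$. ∎

### D.2 Proof of Theorem 6.2

By reflection, assume $\|u^+\|_1\ge\|v\|_1/2$. Let $h=640\epsilon/\|v\|_1$ and $\varphi(s)=3/4-h\ln s$. Draw a uniform ranking $\tau$, and give arm $\tau(j)$ the mean $\varphi(j)\in[1/4,3/4]$. Suppose for contradiction that $Q\le n/(48h^2)$.

For $K\le n/2$, let $T_K$ be the first $K$ arms of the output. Let $J_K$ be the set of integers in $[(K+1)/3,\,2(K+1)/3]$. Then $J_K\subseteq[K]$ and $|J_K|\ge K/4$. For $j\in J_K$, call $(K,j)$ *resolved* if $\tau(j)\in T_K$ and $\tau(j+K)\notin T_K$.

*Unresolved pairs cause regret.* The quantity $K\mathcal L_K$ is the sum of $|\theta_i-\varphi(K+\frac12)|$ over the symmetric difference of $T_K$ and the true top $K$. For $j\in J_K$, both $\varphi(j)$ and $\varphi(j+K)$ are at distance at least $h\ln(10/9)>h/10$ from $\varphi(K+\frac12)$. For fixed $K$ the pairs are disjoint, so (1) gives
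$$\mathcal R_w\ge Y:=\frac h{10}\sum_{K\le n/2}(u_K^+-u_{K+1}^+)\,\#\{j\in J_K:(K,j)\text{ is unresolved}\}.$$
Let $Y_0$ be this expression with each count replaced by $|J_K|$. Then $Y\le Y_0$ and $Y_0\ge h\|u^+\|_1/40\ge8\epsilon$.

*Each pair is often unresolved.* Apply Lemma 5.1 to our instance, the instance with the means of $\tau(j)$ and $\tau(j+K)$ exchanged, and the event that $(K,j)$ is resolved for $\tau$. The exchanged ranking is also uniform, and the pair cannot be resolved for both rankings. Thus $p'\le1-p$.

The two means differ by at most $h\ln4$. Since the allocation is independent of $\tau$, the two arms receive at most $2Q/n$ samples on average. Hence $\mathrm{kl}(p,p')\le24h^2Q/n\le1/2$, and Pinsker's inequality gives $p\le3/4$.

It follows that $\mathbf EY\ge Y_0/4$. Therefore $\Pr[\mathcal R_w>\epsilon]\ge\Pr[Y>Y_0/8]\ge1/7>\delta$, a contradiction. ∎
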